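\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\AOT}{\mathsf{AOT}}
\newcommand{\OT}{\mathsf{OT}_h}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title[Fast Rates for Distributional Preference Alignment]{Fast Rates for Distributional Preference Alignment\\ via Localized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

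\begin{document}

\begin{abstract}
Alignment via Optimal Transport ($\AOT$), due to Melnyk et al., trains a language model on a one-dimensional transport cost that penalizes violations of stochastic dominance. Its known guarantee is a global Rademacher bound, of order $\sqrt{d/n}$ for $d$ parameters and $n$ samples. We prove a localized bound that involves only the nearly optimal policies. It holds for every convex Lipschitz cost, for paired and unpaired data, and for bounded rewards whose laws may have atoms and gaps. For a differentiable cost, the excess violation is $o(n^{-1/2})$ on every fixed parametric problem. Under quadratic growth at the minimizer it is $O(d/n)$ for the logistic, squared hinge and least squares costs. Matching lower bounds show that $\AOT$ is minimax optimal under growth of any order $\kappa\ge2$. Unlike in ordinary risk minimization, the optimal rate depends on the smoothness of the cost: for $(\beta-t)_+^p$ with $1\le p\le2$ and quadratic growth, it is $d/n+n^{-1/(3-p)}$.
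\end{abstract}

\maketitle

\section{Introduction}

A language model can be aligned with preference data one comparison at a time, as in DPO \cite{dpo}, or at the level of distributions. The $\AOT$ method of Melnyk et al.\ \cite{aot} takes the second route. It compares the quantiles of the rewards of chosen and rejected responses, and charges a convex cost $h$ for their difference. The main theorem of \cite{aot} (Theorem 2, with Corollary 1) bounds the excess cost of the trained policy by Rademacher complexities of the whole policy class composed with all dual potentials. For a class with $d$ parameters, its proof gives the order $\sqrt{d/n}$.

That analysis follows the dual approach of Hundrieser, Staudt and Munk \cite{hsm}. The potentials can be removed from the bound by the chain rule of Chu and Raginsky \cite[Proposition 2]{cr}; Boedihardjo \cite{boe} has a related result for max-sliced distances. To our knowledge this is the best guarantee available for $\AOT$, and it is never smaller than order $n^{-1/2}$. For ordinary risk minimization, faster rates come from local Rademacher complexities \cite{bbm,kol}. That theory does not apply directly, because a loss computed by sorting is not an average of independent terms. Nor can one rely on fast convergence of the empirical reward laws: their expected squared $2$-Wasserstein error is of order $n^{-1/2}$ once the support has a gap \cite{bl19}. Root-$n$ limit theorems for minimum $1$-Wasserstein estimators and their sliced versions are known under differentiability conditions on the model distribution function \cite{bjgr,ndsb}. Two recent papers study gradients of transport objectives. Rodr\'iguez-V\'itores, Lalanne and Loubes \cite{rll} show that changing one sample moves the gradient of the one-dimensional quadratic objective by $O(1/n)$. Le \cite{le} proves convergence of empirical subgradients and exhibits spurious minima for nonsmooth costs.

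In this paper we localize the theorem of \cite{aot} without any regularity assumption on the reward laws (Theorem \ref{thm:main}). The new bound has two parts. One is the local Rademacher complexity of the rewards, as for an ordinary Lipschitz loss. The other is the price of estimating the coupling. It does not depend on the size of the class, and it is governed by the modulus of continuity of $h'$. With no growth condition, we deduce the rate $o(n^{-1/2})$ for every differentiable cost. For analytic policies on finite spaces and the three costs used in \cite{aot}, we deduce a polynomial improvement on $n^{-1/2}$. Under a growth condition we determine the minimax rate and show that $\AOT$ attains it (Theorem \ref{thm:lower}). Table \ref{tab} shows the case of quadratic growth.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Cost $h$ & Bound from \cite{aot} & Minimax rate, attained by $\AOT$\\
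\midrule
logistic, squared hinge, least squares & $\sqrt{d/n}$ & $d/n$\\
$(\beta-t)_+^p$, $1<p<2$ & $\sqrt{d/n}$ & $d/n+n^{-1/(3-p)}$\\
hinge $(\beta-t)_+$ & $\sqrt{d/n}$ & $d/n+n^{-1/2}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Excess violation under quadratic growth at a unique minimizer, $d\le n$.}
\label{tab}
\end{table}

The idea is geometric. An optimal coupling on the line lives on a monotone curve in the plane. If every reward moves by at most $\delta$, the curve stays in a band of area $O(\delta)$, however many jumps it has. The potentials of nearby policies are therefore close in total variation, and most of their sampling errors cancel.

\section{Dominance Violation via Optimal Transport}

\head{The $\AOT$ Objective} For distribution functions $F,G$ with left-continuous quantile functions $Q_F,Q_G$, let
\[
\OT(F,G)=\int_0^1h\bigl(Q_F(t)-Q_G(t)\bigr)\,dt .
\]
We identify laws with their distribution functions. For convex $h$, this is the minimum of $\int h(u-v)\,d\gamma$ over all couplings $\gamma$ of $F$ and $G$ \cite[Theorem 2.9 and Proposition 2.17]{san}.

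A policy class $\mathcal H=\{\pi_\theta:\theta\in\Theta\}$ defines scores $u_\theta$ and $v_\theta$, evaluated on data with laws $\mu_+$ and $\mu_-$ respectively. Let $\hat\mu_\pm$ be the empirical measure of $n$ independent draws from $\mu_\pm$. The two samples may depend on each other. The population and empirical violations are
\[
\varepsilon(\theta)=\OT\bigl((u_\theta)_\sharp\mu_+,(v_\theta)_\sharp\mu_-\bigr),\qquad
\hat\varepsilon_n(\theta)=\OT\bigl((u_\theta)_\sharp\hat\mu_+,(v_\theta)_\sharp\hat\mu_-\bigr).
\]
$\AOT$ returns a minimizer $\hat\theta_n$ of $\hat\varepsilon_n$. We write $\Theta^*$ for the set of minimizers of $\varepsilon$, and
\[
\Ex(\theta)=\varepsilon(\theta)-\inf_\Theta\varepsilon,\qquad D_n(\theta)=\hat\varepsilon_n(\theta)-\varepsilon(\theta).
\]
We call $\Ex$ the \emph{excess violation}.

\head{Unpaired and Paired Preference} In the unpaired setting, $\mu_+$ and $\mu_-$ are the laws of chosen and rejected pairs $(x,y)\in\mathcal X\times\mathcal Y$, and $u_\theta=v_\theta=\log(\pi_\theta/\pref)$. In the paired setting, $\mu_+=\mu_-$ is the law of a triple $(x,y_+,y_-)$, the two samples coincide, and
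\[
u_\theta=\log\frac{\pi_\theta(y_+|x)}{\pi_\theta(y_-|x)},\qquad v_\theta=\log\frac{\pref(y_+|x)}{\pref(y_-|x)} .
\]
Our upper bounds cover both. The following two assumptions are in force throughout.

\begin{assumption}[Reward]\label{a:reward}
All scores $u_\theta,v_\theta$ take values in $I=[-M,M]$.
\end{assumption}

\begin{assumption}[OT cost]\label{a:cost}
The cost $h$ is convex and $L$-Lipschitz on $[-2M,2M]$.
\end{assumption}

Extend $h$ affinely to $\R$, using its one-sided slopes at $\pm2M$. Then
\begin{equation}\label{eq:h}
h(t)=h_0+h_1t+\int(t-c)_+\,d\nu(c),\qquad -L\le h_1\le h_1+\nu(\R)\le L,
\end{equation}
where $\nu=h''$ is a positive measure carried by $(-2M,2M)$.

\begin{definition}[Modulus of the Cost]
For $\delta\ge0$, let $\omega(\delta)=\sup_t\nu([t,t+\delta])$ and $\Omega(\delta)=L\delta+M\omega(\delta)$.
\end{definition}

The function $\omega$ is nondecreasing and at most $2L$. Covering a long interval by short ones gives
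\begin{equation}\label{eq:sub}
\omega(x)\le(1+x/\delta)\,\omega(\delta)\qquad(x\ge0,\ \delta>0).
\end{equation}
If $h$ is differentiable, then $\omega(\delta)\to0$ as $\delta\to0$. If $h'$ is $L_1$-Lipschitz, then $\omega(\delta)\le L_1\delta$. This is the case for the three costs used in \cite{aot}: logistic $\log(1+e^{-\beta t})$, squared hinge $(\beta-t)_+^2$, and least squares $(\beta-t)^2$.

\head{Conventions} The letter $C$ denotes a universal constant that may change from line to line. We write $\mu(f)=\int f\,d\mu$ and $\Rad(\mathcal F;\mu)=\E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(Z_i)|$, with independent $Z_i\sim\mu$ and independent uniform signs $\sigma_i$. Estimators and suprema are assumed measurable. For suprema this is automatic when the scores form a separable set in the uniform norm.

\section{Localization via Stability of the Potentials}\label{sec:pot}

Dual potentials need not be unique when the laws have atoms or gaps, so we fix an explicit choice. For laws $F,G$ on $I$, put
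\begin{align*}
k^+_{F,G}(x)&=\nu\{c:G(x-c)>F(x)\},&\varphi_{F,G}(x)&=\int_0^x(h_1+k^+_{F,G}),\\
k^-_{F,G}(y)&=\nu\{c:G(y)>F(y+c)\},&\psi_{F,G}(y)&=-\int_0^y(h_1+k^-_{F,G}).
\end{align*}
Both potentials are $L$-Lipschitz by \eqref{eq:h}. The usual duality argument gives only inequalities between transport costs. We need an identity, because we will subtract the errors of two policies.

\begin{lemma}[Exact Linearization]\label{lem:lin}
Let $F_s=(1-s)F_0+sF_1$ and $G_s=(1-s)G_0+sG_1$ be laws on $I$. Then
\[
\OT(F_1,G_1)-\OT(F_0,G_0)=\int_0^1\Bigl[\int\varphi_{F_s,G_s}\,d(F_1-F_0)+\int\psi_{F_s,G_s}\,d(G_1-G_0)\Bigr]ds .
\]
\end{lemma}

Fix $0<\delta\le2M$ and let $N=\lceil M/\delta\rceil\le2M/\delta$. For $-N\le j<N$, define the cells $J_j=[j\delta,(j+1)\delta]$ and the enlarged cells $\tilde J_j=[(j-1)\delta,(j+2)\delta]\cap I$. Put
\[
B=84M\omega(\delta),\qquad\Lambda=L\delta+B\le84\,\Omega(\delta).
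\]
Let $\Phi_\delta$ be the set of Lipschitz functions $\varphi$ on $I$ with $\varphi(0)=0$ for which some version of the derivative satisfies
\[
|\varphi'|\le L,\qquad\sum_j\osc(\varphi',\tilde J_j)\le B/\delta .
\]
Here $\osc$ denotes the supremum minus the infimum. We call $(F,G)$ \emph{$\delta$-close} to $(F_0,G_0)$ if $F_0(x-\delta)\le F(x)\le F_0(x+\delta)$ for all $x$, and likewise for $G$ and $G_0$.

\begin{lemma}[Stability of the Potentials]\label{lem:stab}
If $(F,G)$ is $\delta$-close to $(F_0,G_0)$, then $\varphi_{F,G},\psi_{F,G}\in\Phi_\delta$, and
\[
\int_I|\varphi'_{F,G}-\varphi'_{F_0,G_0}|\le B,\qquad\int_I|\psi'_{F,G}-\psi'_{F_0,G_0}|\le B .
\]
\end{lemma}

For $\theta_0\in S\subset\Theta$, define the radius
\[
\delta_S=\sup_{\theta\in S}\max\{\|u_\theta-u_{\theta_0}\|_\infty,\|v_\theta-v_{\theta_0}\|_\infty\}
\]
and the local complexity
\[
\Psi_n(S,\theta_0)=\underbrace{L\,\Rad\bigl(\{u_\theta-u_{\theta_0}\}_{\theta\in S};\mu_+\bigr)+L\,\Rad\bigl(\{v_\theta-v_{\theta_0}\}_{\theta\in S};\mu_-\bigr)}_{\text{Learning the rewards within }S}+\underbrace{\Omega(\delta_S)/\sqrt n}_{\text{Estimating the coupling}} .
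\]

\begin{theorem}[Increments of the Empirical Violation]\label{thm:inc}
For every $\theta_0\in S\subset\Theta$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{\theta\in S}|D_n(\theta)-D_n(\theta_0)|\le C\,\Psi_n(S,\theta_0)+C\,\Omega(\delta_S)\sqrt{x/n}.
\]
\end{theorem}

The proofs are in Appendix \ref{app:proofs}. They use a chain rule for the class $\Phi_\delta$, proved in Appendix \ref{app:rad}.

\section{Statistical Analysis}\label{sec:stat}

Our main result needs only Assumptions \ref{a:reward} and \ref{a:cost}.

\begin{theorem}[Localized Sample Complexity of Dominance Violation]\label{thm:main}
Let $\theta^*\in\Theta^*$ and $\Psi_n(\eta)=\Psi_n(\{\theta:\Ex(\theta)\le\eta\},\theta^*)$. Let $\eta_n>0$ satisfy
\begin{equation}\label{eq:fix}
\Psi_n(\eta)\le\sqrt{\eta\,\eta_n}\qquad\text{for all }\eta\ge\eta_n .
\end{equation}
Then every estimator $\hat\theta\in\Theta$ with $\hat\varepsilon_n(\hat\theta)\le\hat\varepsilon_n(\theta^*)+\eta_n$, and in particular $\hat\theta_n$, satisfies
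\[
\E\,\varepsilon(\hat\theta)\le\varepsilon(\theta^*)+C\eta_n,\qquad\Prob\bigl(\Ex(\hat\theta)>t\eta_n\bigr)\le Ce^{-t/C}\quad(t>0).
\]
\end{theorem}

The choice $\eta_n=\Psi_n(\Theta,\theta^*)$ always satisfies \eqref{eq:fix}. It gives
\[
\E\,\Ex(\hat\theta_n)\le CL\bigl[\Rad(\{u_\theta\};\mu_+)+\Rad(\{v_\theta\};\mu_-)+M/\sqrt n\bigr],
\]
which is the bound obtained by combining \cite{aot} with \cite{cr}. To quantify the gain from smaller choices, we consider parametric classes.

\begin{assumption}[Policy class]\label{a:class}
$\Theta$ is a compact subset of the Euclidean ball of radius $r_0$ in $\R^d$, and $\|u_\theta-u_{\theta'}\|_\infty$ and $\|v_\theta-v_{\theta'}\|_\infty$ are at most $\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Growth]\label{a:growth}
For some $\lambda>0$ and $\kappa\ge2$, we have $\Ex(\theta)\ge\lambda\dist(\theta,\Theta^*)^\kappa$ on $\Theta$.
\end{assumption}

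Assumption \ref{a:class} is the Lipschitz property used in \cite{aot}, with $\theta$ rescaled so that the constant is one. Compactness ensures that minimizers exist. Assumption \ref{a:growth} is the usual condition for fast rates, and we use it only where stated. We never assume that some policy achieves dominance. Define
\begin{equation}\label{eq:deltan}
\delta_n=\sup\{\delta\ge0:\lambda\delta^\kappa\le M\omega(\delta)/\sqrt n\}.
\end{equation}

\begin{corollary}[Fast Rates]\label{cor:fast}
Suppose that Assumption \ref{a:class} holds.
\begin{enumerate}
\item If $h$ is differentiable, then $\E\,\Ex(\hat\theta_n)=o(n^{-1/2})$ for every fixed $\mathcal H,\mu_+,\mu_-$.
\item If Assumption \ref{a:growth} holds and $\Theta^*$ is finite, then for all $n$,
\[
\E\,\Ex(\hat\theta_n)\le C\,|\Theta^*|\,\lambda\Bigl[\Bigl(\frac{L^2d}{\lambda^2n}\Bigr)^{\frac{\kappa}{2\kappa-2}}+\delta_n^\kappa\Bigr].
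\]
In particular, if the minimizer is unique, $\kappa=2$ and $h'$ is $L_1$-Lipschitz, then
\[
\E\,\varepsilon(\hat\theta_n)\le\varepsilon(\theta^*)+C\,\frac{L^2d+M^2L_1^2}{\lambda n}.
\]
\item If Assumption \ref{a:growth} holds and $h'$ is Lipschitz, then for arbitrary $\Theta^*$ and $n\ge2$,
\[
\E\,\Ex(\hat\theta_n)\lesssim\Bigl(\frac{d\log n}{n}\Bigr)^{\frac{\kappa}{2\kappa-2}} .
\]
\end{enumerate}
\end{corollary}

Here and below, $\lesssim$ and $\asymp$ hide constants that depend only on $h,M,r_0,\lambda,\kappa$. For the costs used in \cite{aot}, part (1) improves both statements of Corollary 1 of that paper from $O$ to $o$.

A language model with a finite vocabulary and a bounded context has finitely many prompts and responses. Its reward laws are purely atomic, and growth can then be proved instead of assumed.

\begin{corollary}[Finite Prompt and Response Spaces]\label{cor:finite}
Let $\mathcal X$ and $\mathcal Y$ be finite, let $\Theta$ be a closed Euclidean ball, and fix the data laws.
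\begin{enumerate}
\item Suppose that the scores are real analytic in $\theta$ near $\Theta$, and that $h$ is the logistic, squared hinge or least squares cost. Then $\E\,\Ex(\hat\theta_n)=O(n^{-1/2-\alpha})$ for some $\alpha>0$ depending on the problem.
\item Suppose that the data are paired, $\pi_\theta(y|x)\propto\pref(y|x)e^{\langle\theta,\phi(x,y)\rangle}$ with $\pref>0$, and $h$ is the logistic or least squares cost. Then $\E\,\Ex(\hat\theta_n)=O(1/n)$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix \ref{app:rates}.

\begin{remark}[Nonparametric classes]
Only the last term of $\Psi_n$ uses the uniform norm, so Theorem \ref{thm:main} also gives fast nonparametric rates. Let $h'$ be Lipschitz and $0<\tau<1$. Suppose that the differences $g=u_\theta-u_{\theta^*}$ lie in the unit ball of a reproducing kernel Hilbert space with $L^2(\mu_+)$ eigenvalues $\lambda_j=O(j^{-1/\tau})$. Suppose also that $\|g\|_\infty=O(\|g\|_{L^2}^{1-\tau})$ and $\|g\|_{L^2}^2=O(\Ex(\theta))$ uniformly in $\theta$, and that the same conditions hold for $v$ and $\mu_-$. The part of the unit ball where $\|g\|_{L^2}^2\le\eta$ has Rademacher complexity at most $(\frac2n\sum_j\min\{\eta,\lambda_j\})^{1/2}$, by a bound of Mendelson (see \cite[Theorem 6.5]{bbm}). Hence $\Psi_n(\eta)=O(\eta^{(1-\tau)/2}/\sqrt n)$, and $\E\,\Ex(\hat\theta_n)=O(n^{-1/(1+\tau)})$. This is the classical rate of kernel regression.
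\end{remark}

\begin{remark}[Batch size]
Training on minibatches of size $b$ targets $\E\,\hat\varepsilon_b$ in place of $\varepsilon$. Under Assumption \ref{a:class}, let $\theta_b$ minimize $\E\,\hat\varepsilon_b$, and let $\theta^*\in\Theta^*$ be nearest to it. Theorem \ref{thm:inc} with $S=\{\theta_b,\theta^*\}$ gives
\[
\Ex(\theta_b)\le\E|D_b(\theta_b)-D_b(\theta^*)|\le C\,\Omega(\|\theta_b-\theta^*\|)/\sqrt b .
\]
If $h'$ is $L_1$-Lipschitz and Assumption \ref{a:growth} holds with $\kappa=2$, it follows that $\Ex(\theta_b)\le C(L+ML_1)^2/(\lambda b)$, with no dependence on $d$.
\end{remark}

\section{Minimax Optimality}\label{sec:lower}

Fix $h,M,r_0,\lambda,\kappa$, and define
\[
\mathfrak M_{n,d}=\sup_{\mathcal H,\pref}\ \inf_{\tilde\theta}\ \sup_{\mu_+,\mu_-}\E\,\Ex(\tilde\theta).
\]
The outer supremum is over unpaired models satisfying Assumptions \ref{a:reward} and \ref{a:class}. The infimum is over all estimators with values in $\Theta$, based on two independent samples of size $n$. The inner supremum is over laws for which Assumption \ref{a:growth} holds with a unique minimizer.

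We require that the curvature of $h$ is not concentrated at the ends of its range: for some $c_0>0$,
\begin{equation}\label{eq:int}
\sup_{|t|\le M}\nu([t-\delta/2,t+\delta/2])\ge c_0\,\omega(\delta)\qquad\text{for all }\delta>0 .
\end{equation}

\begin{theorem}[Minimax Rate of Dominance Violation]\label{thm:lower}
Suppose that $h$ satisfies \eqref{eq:int} and is not constant on $[-M,M]$. Then for all $1\le d\le n$,
\[
\mathfrak M_{n,d}\asymp\Bigl(\frac dn\Bigr)^{\frac{\kappa}{2\kappa-2}}+\delta_n^\kappa ,
\]
and $\AOT$ attains this rate.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The logistic and least squares costs have $\omega(\delta)\asymp\min\{\delta,M\}$ and satisfy \eqref{eq:int} at $t=0$. The cost $(\beta-t)_+^p$, with $1\le p\le2$ and $0\le\beta\le M$, has $\omega(\delta)\asymp\min\{\delta,M\}^{p-1}$ and satisfies \eqref{eq:int} at $t=\beta$. For this cost $\delta_n^\kappa\asymp n^{-\kappa/(2(\kappa-p+1))}$. Taking $\kappa=2$ gives Table \ref{tab}.

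\begin{remark}[Growth in $L^2$ is not enough]\label{rem:L2}
Let $h(t)=t^2$, $M=1$, $\Theta=[0,1]$ and $\xi=1/(10\sqrt n)$. Let $v_\theta$ take the values $0,\theta,1$ on three points of mass $\frac12-\xi$, $2\xi$, $\frac12-\xi$. Let $u\in\{0,1\}$ be independent of $\theta$, with $\mu_+(u=0)=\frac12\pm\xi$. According to the sign, $\varepsilon(\theta)$ equals $2\xi\theta^2$ or $2\xi(1-\theta)^2$. In both cases $\Ex(\theta)=\|v_\theta-v_{\theta^*}\|^2_{L^2(\mu_-)}$. The two sample laws have Kullback--Leibler divergence at most $17n\xi^2=0.17$. By \eqref{eq:birge} below, every estimator has $\E\,\Ex\ge\xi/14$ under one of them. So quadratic growth in $L^2$ alone does not give a uniform rate better than $n^{-1/2}$.
\end{remark}

\section{Conclusion}

The $\AOT$ objective can be localized like an ordinary empirical risk, at the price of one extra term that does not depend on the size of the policy class. For smooth costs this term does not affect the rate, which is $d/n$ under quadratic growth even for atomic reward laws. For rough costs the term cannot be avoided by any estimator in the class. This gives a statistical reason to prefer the logistic and squared hinge costs to the plain hinge.

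\appendix

\section{Limitations}

As in \cite{aot}, the rewards are bounded and the guarantees concern global (or nearly global) empirical minimizers. The statements without a growth assumption, Corollary \ref{cor:fast}(1) and Corollary \ref{cor:finite}, hold for each fixed problem, and their constants can be large. Remark \ref{rem:L2} shows that no uniform improvement on $n^{-1/2}$ holds under Assumptions \ref{a:reward}--\ref{a:class} alone. Theorem \ref{thm:lower} is a worst-case statement over policy classes, for estimators that return a member of the class. Its hard classes depend on $n$ and need not contain $\pref$. (If $\pref\in\mathcal H$ and $h(0)=\min h$, then $\pref$ is always optimal.) The upper bounds hold whether or not $\pref\in\mathcal H$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We pass from quantiles to distribution functions, a classical step (see \cite[Section 2]{bl19} for power costs). For $t\in(0,1)$, the number $(Q_F(t)-Q_G(t)-c)_+$ is the Lebesgue measure of
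\[
\{x:Q_G(t)+c\le x<Q_F(t)\}=\{x:F(x)<t\le G(x-c)\}.
\]
By \eqref{eq:h} and Fubini's theorem,
\[
\OT(F,G)=h_0+h_1\int(G-F)\,dx+\iint\bigl(G(x-c)-F(x)\bigr)_+\,dx\,d\nu(c).
\]
Let $\Delta F=F_1-F_0$ and $\Delta G=G_1-G_0$. Both vanish outside $I$. Apply the identity
\[
(a_1)_+-(a_0)_+=(a_1-a_0)\int_0^1\mathbf 1\{(1-s)a_0+sa_1>0\}\,ds
\]
with $a_i=G_i(x-c)-F_i(x)$, and substitute $y=x-c$ in the term containing $\Delta G$. This gives
\[
\OT(F_1,G_1)-\OT(F_0,G_0)=\int_0^1\Bigl[-\int(h_1+k^+_{F_s,G_s})\Delta F\,dx+\int(h_1+k^-_{F_s,G_s})\Delta G\,dy\Bigr]ds .
\]
Integration by parts finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $A=\{(x,y)\in\R^2:G(y)>F(x)\}$, and define $A_0$ from $(F_0,G_0)$ in the same way. Then $k^+_{F,G}(x)=\nu\{c:(x,x-c)\in A\}$. We use only two properties:
\begin{itemize}
\item[(a)] a point of $A_0$ stays in $A_0$ when $x$ decreases or $y$ increases;
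\item[(b)] $(x+\delta,y-\delta)\in A_0\ \Rightarrow\ (x,y)\in A\ \Rightarrow\ (x-\delta,y+\delta)\in A_0$.
\end{itemize}
Let $T(x)$ be $\inf\{y:(x,y)\in A_0\}$, truncated to $[-6M,6M]$. By (a), $T$ is nondecreasing, and for $|y|\le5M$,
\[
y>T(x)\ \Rightarrow\ (x,y)\in A_0\ \Rightarrow\ y\ge T(x).
\]
Put
\[
p_j=(j-2)\delta-T((j+3)\delta),\qquad q_j=(j+3)\delta-T((j-2)\delta).
\]
If $x\in\tilde J_j$ and $|c|\le2M$, then $|x-c\pm\delta|\le5M$, so (b) gives
\[
c<p_j\ \Rightarrow\ (x,x-c)\in A\ \Rightarrow\ c\le q_j .
\]
Hence on $\tilde J_j$ the function $k^+_{F,G}$ takes values in the interval
\[
K_j=\bigl[\nu((-\infty,p_j)),\ \nu((-\infty,q_j])\bigr].
\]
So does $k^+_{F_0,G_0}$, since $(F_0,G_0)$ is $\delta$-close to itself.

Let $\tau_j=T((j+3)\delta)-T((j-2)\delta)$. By \eqref{eq:sub},
\[
|K_j|=\nu([p_j,q_j])\le\omega(5\delta+\tau_j)\le(6+\tau_j/\delta)\,\omega(\delta).
\]
There are at most $4M/\delta$ cells, and $\sum_j\tau_j\le5\cdot12M$ by telescoping. Thus $\sum_j|K_j|\le84M\omega(\delta)/\delta=B/\delta$. It follows that $\varphi_{F,G}\in\Phi_\delta$ and that $\int_I|k^+_{F,G}-k^+_{F_0,G_0}|\le\delta\sum_j|K_j|\le B$.

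For $\psi$, let $A'$ and $A_0'$ be the images of $A$ and $A_0$ under $(x,y)\mapsto(-y,-x)$. They satisfy (a) and (b), and $k^-_{F,G}(-x)=\nu\{c:(x,x-c)\in A'\}$. The family of cells is symmetric about $0$, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inc}]
Let $\delta=\delta_S\le2M$. We may assume $\delta>0$. Let $F_{\theta,s}$ be the law of $u_\theta$ under $(1-s)\mu_++s\hat\mu_+$, and $G_{\theta,s}$ the law of $v_\theta$ under $(1-s)\mu_-+s\hat\mu_-$. Write $\varphi_{\theta,s},\psi_{\theta,s}$ for their potentials. By Lemma \ref{lem:lin},
\begin{equation}\label{eq:rep}
D_n(\theta)=\int_0^1\bigl[(\hat\mu_+-\mu_+)(\varphi_{\theta,s}\circ u_\theta)+(\hat\mu_--\mu_-)(\psi_{\theta,s}\circ v_\theta)\bigr]ds .
\end{equation}
For every sample, every $s$ and every $\theta\in S$, the pair $(F_{\theta,s},G_{\theta,s})$ is $\delta$-close to $(F_{\theta_0,s},G_{\theta_0,s})$. Decompose
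\begin{equation}\label{eq:split}
\varphi_{\theta,s}\circ u_\theta-\varphi_{\theta_0,s}\circ u_{\theta_0}
=(\varphi_{\theta,s}\circ u_\theta-\varphi_{\theta,s}\circ u_{\theta_0})+(\varphi_{\theta,s}-\varphi_{\theta_0,s})\circ u_{\theta_0}.
\end{equation}
Apply Lemma \ref{lem:stab} to both terms, integrating by parts in the second. We obtain
\[
\sup_{\theta\in S}|D_n(\theta)-D_n(\theta_0)|\le X_++X_-,
\]
where
\[
X_+=\sup_{\varphi\in\Phi_\delta,\ \theta\in S}\bigl|(\hat\mu_+-\mu_+)(\varphi\circ u_\theta-\varphi\circ u_{\theta_0})\bigr|+B\,\|F_{\theta_0,1}-F_{\theta_0,0}\|_\infty
\]
and $X_-$ is defined in the same way from $v$ and $\mu_-$.

The last term involves the single function $u_{\theta_0}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, its mean is at most $CB/\sqrt n$. For the first term, symmetrize and condition on the sample $Z_1,\dots,Z_n$. Then apply Lemma \ref{lem:chain} with $a_i=u_{\theta_0}(Z_i)$ and $\mathcal T=\{(u_\theta(Z_i)-a_i)_{i\le n}:\theta\in S\}$. The result is
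\[
\E X_+\le CL\,\Rad(\{u_\theta-u_{\theta_0}\}_{\theta\in S};\mu_+)+C\Lambda/\sqrt n\le C\,\Psi_n(S,\theta_0).
\]
Changing one $Z_i$ changes $X_+$ by at most $2\Lambda/n$. By McDiarmid's inequality, $X_+\le\E X_++\Lambda\sqrt{2x/n}$ with probability at least $1-e^{-x}$. The same holds for $X_-$, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the standard peeling argument \cite{kol}. Since $\Omega(\delta_S)/\sqrt n\le\Psi_n(S,\theta_0)$, Theorem \ref{thm:inc} implies that for all $\eta,y>0$,
\[
\Prob\Bigl(\sup_{\Ex(\theta)\le\eta}|D_n(\theta)-D_n(\theta^*)|>y\,\Psi_n(\eta)\Bigr)\le Ce^{-y^2/C}.
\]
The hypothesis on $\hat\theta$ gives $\Ex(\hat\theta)\le\eta_n+|D_n(\hat\theta)-D_n(\theta^*)|$. Let $t\ge2$ and $j\ge1$. On the event $2^{j-1}t\eta_n<\Ex(\hat\theta)\le2^jt\eta_n$, we have by \eqref{eq:fix}
\[
|D_n(\hat\theta)-D_n(\theta^*)|>2^{j-2}t\eta_n\ge\tfrac14\sqrt{2^jt}\ \Psi_n(2^jt\eta_n).
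\]
This event therefore has probability at most $Ce^{-2^jt/C}$. Summing over $j$ proves the tail bound for $t\ge2$, and it is trivial for $t<2$ once $C$ is large. Integrating in $t$ gives the bound in expectation.
\end{proof}

\section{Bounding Local Rademacher Complexities}\label{app:rad}

Fix $0<\delta\le2M$ and $a_1,\dots,a_n\in I$. Let $\Pi_i$ be the projection of $\R$ onto $[a_i-\delta,a_i+\delta]\cap I$. For $\varphi,\tilde\varphi\in\Phi_\delta$, set
\[
\varphi_i(z)=\varphi(\Pi_i(a_i+z))-\varphi(a_i),\qquad\rho(\varphi,\tilde\varphi)^2=\frac1n\sum_{i=1}^n\|\varphi_i-\tilde\varphi_i\|_\infty^2 .
\]
Each $\varphi_i$ is $L$-Lipschitz on $\R$ and vanishes at $0$. The $\rho$-diameter of $\Phi_\delta$ is at most $2\Lambda$. The next bound does not depend on the number of cells, which is why no logarithm appears in Theorem \ref{thm:inc}.

\begin{lemma}[Entropy of Increments]\label{lem:ent}
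For every integer $m\ge1$, the class $\Phi_\delta$ can be partitioned into at most $(2m)^{Cm}$ sets of $\rho$-diameter at most $7\Lambda/m$.
\end{lemma}

\begin{proof}
Put $\xi=\Lambda/m$. We attach a finite record to each $\varphi$, and show that functions with the same record are close.

\emph{Blocks.} Assign each $a_i$ to one cell containing it. The weight of a cell is the fraction of indices assigned to it. Let $W_j$ be the total weight of the cells up to and including $J_j$, with $W_{-N-1}=0$. Each cell with $\lfloor m^2W_j\rfloor>\lfloor m^2W_{j-1}\rfloor$ forms a \emph{single} block. Each maximal run of the other cells forms a \emph{light} block, whose weight is less than $m^{-2}$. Number the blocks $l=1,\dots,K$ from left to right, so that $K\le2m^2+1$. Let $I_l$ be the union of the enlarged cells of block $l$. The blocks do not depend on $\varphi$.

\emph{The record.} Let $O_l$ be the sum of $\osc(\varphi',\tilde J_j)$ over the cells of block $l$, and let $n_l=\lfloor\delta O_l/\xi\rfloor$. Then $\sum_ln_l\le m$. Consecutive enlarged cells overlap, so $\osc(\varphi',I_l)\le O_l$.

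Let $s_l$ be the value of $\varphi'$ at a fixed point of $I_l$, and $s_0=0$. Then $|s_1|\le L$, and $|s_l-s_{l-1}|\le O_l+O_{l-1}$ for $l\ge2$. Hence $\delta\sum_l|s_l-s_{l-1}|\le2\Lambda$. We can therefore write $\delta s_l=s_l^+-s_l^-$, with nondecreasing sequences $s^\pm$ in $[0,2\Lambda]$.

Record the three integer sequences $\lfloor s^+_l/\xi\rfloor$, $\lfloor s^-_l/\xi\rfloor$ and $n_l$. Each is determined by $K$ nonnegative integers with sum at most $2m$, so there are at most $(K+1)^{6m}$ possibilities. The record determines
\[
\bar s_l=\frac\xi\delta\bigl(\lfloor s_l^+/\xi\rfloor-\lfloor s_l^-/\xi\rfloor\bigr),\qquad|s_l-\bar s_l|\le\xi/\delta .
\]
The function $f_l(x)=\varphi(x)-\bar s_lx$ is $(n_l+2)\xi/\delta$-Lipschitz on $I_l$.

For a single block, $I_l$ has length at most $3\delta$. If also $n_l\ge1$, the functions on $I_l$ with this Lipschitz constant have, modulo additive constants, a uniform $\xi$-net of size at most $e^{Cn_l}$. For each such block, record a net element within $\xi$ of $f_l$. The total number of records is at most $(K+1)^{6m}e^{Cm}\le(2m)^{Cm}$.

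\emph{The diameter.} Suppose that $\varphi$ and $\tilde\varphi$ have the same record, and that $a_i$ is assigned to block $l$. The range of $\Pi_i$ lies in $I_l$, where $\varphi-\tilde\varphi=f_l-\tilde f_l$. The Lipschitz bound gives $\|\varphi_i-\tilde\varphi_i\|_\infty\le2(n_l+2)\xi$. For a single block this norm is at most $4\xi$: by the same bound if $n_l=0$, and by the net otherwise. Therefore
\[
\rho(\varphi,\tilde\varphi)^2\le32\xi^2+8\xi^2m^{-2}\sum_{l\text{ light}}n_l^2\le40\xi^2 .\qedhere
\]
\end{proof}

For a pseudometric space, let $\gamma_2(\mathcal T,\rho)=\inf\sup_t\sum_{k\ge0}2^{k/2}\rho(t,\mathcal T_k)$. The infimum is over subsets with $|\mathcal T_0|=1$ and $|\mathcal T_k|\le2^{2^k}$. For bounded $\mathcal T\subset\R^n$, let $\mathfrak b(\mathcal T)=\E\sup_{t\in\mathcal T}\sum_i\sigma_it_i$. We use three known facts.
\begin{itemize}
\item[(F1)] If $\Prob(|Y_s-Y_t|>x)\le2e^{-x^2/(2\rho(s,t)^2)}$ for all $s,t$ and $x>0$, then $\E\sup_{s,t}|Y_s-Y_t|\le C\gamma_2(\mathcal T,\rho)$. Moreover $\gamma_2(\mathcal T,\rho)\le C\int_0^\infty\sqrt{\log\mathcal N(x,\mathcal T,\rho)}\,dx$, where $\mathcal N$ is the covering number \cite[Chapter 2]{tal}.
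\item[(F2)] The $\gamma_2$ functional of a product of two spaces, with the sum of their metrics, is at most three times the sum of their $\gamma_2$ functionals \cite[Lemma 2.1]{boe}.
\item[(F3)] Every bounded $\mathcal T\subset\R^n$ is contained in a sum $\mathcal T'+\mathcal T''$ with $\sup_{t\in\mathcal T'}\|t\|_1\le C\mathfrak b(\mathcal T)$ and $\gamma_2(\mathcal T'',\|\cdot\|_2)\le C\mathfrak b(\mathcal T)$. This is \cite[Theorem 1.1]{bela} combined with the majorizing measure theorem \cite{tal}.
\end{itemize}
The way these facts are combined below follows Chu and Raginsky \cite[Theorem 2]{cr}. The new input is Lemma \ref{lem:ent}, which yields the term $\Lambda\sqrt n$ where their bound has $LM\sqrt n$.

\begin{lemma}[Local Chain Rule]\label{lem:chain}
If $\mathcal T\subset\R^n$ is bounded and contains $0$, then
\[
\E\sup_{\varphi\in\Phi_\delta,\ t\in\mathcal T}\Bigl|\sum_{i=1}^n\sigma_i\varphi_i(t_i)\Bigr|\le CL\,\mathfrak b(\mathcal T)+C\Lambda\sqrt n .
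\]
\end{lemma}

\begin{proof}
Let $Y_{\varphi,t}=\sum_i\sigma_i\varphi_i(t_i)$, and take $\mathcal T',\mathcal T''$ from (F3). If $t=t'+t''$, then
\[
|Y_{\varphi,t}-Y_{\varphi,t''}|\le L\|t'\|_1\le CL\,\mathfrak b(\mathcal T).
\]
Taking $t=0$ shows that $|Y|\le CL\,\mathfrak b(\mathcal T)$ at some point of $\Phi_\delta\times\mathcal T''$. It thus suffices to bound the expected oscillation of $Y$ on that set.

By Hoeffding's inequality, $Y$ satisfies the increment condition in (F1) for the metric $\sqrt n\,\rho(\varphi,\tilde\varphi)+L\|t-\tilde t\|_2$. By Lemma \ref{lem:ent},
\[
\gamma_2(\Phi_\delta,\rho)\le C\int_0^{2\Lambda}\sqrt{(\Lambda/x)\log(C\Lambda/x)}\,dx\le C\Lambda .
\]
By (F1)--(F3), the expected oscillation is at most $C\Lambda\sqrt n+CL\,\mathfrak b(\mathcal T)$.
\end{proof}

\section{Proofs of the Fast Rates}\label{app:rates}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
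Suppose that $\theta_0\in S\subset\Theta$ and that $S$ lies within distance $\delta$ of $\theta_0$. The two classes of score differences then have uniform covering numbers at most $(1+2\delta/x)^d$ at scale $x$. By (F1), for a universal $C_0\ge1$,
\begin{equation}\label{eq:par}
\Psi_n(S,\theta_0)\le C_0\,\frac{L\delta\sqrt d+M\omega(\delta)}{\sqrt n}.
\end{equation}
Also, $\varepsilon$ is $2L$-Lipschitz, $\Ex\le4LM$, and
\begin{equation}\label{eq:basic}
\Ex(\hat\theta_n)\le|D_n(\hat\theta_n)-D_n(\theta^*)|\qquad\text{for every }\theta^*\in\Theta^*.
\end{equation}

(1) Fix $\delta\in(0,2M]$. By compactness, $\Ex$ is bounded below by a positive constant on the set where $\dist(\theta,\Theta^*)\ge\delta$. By \eqref{eq:par}, Theorem \ref{thm:main} applies with $\eta_n=O(n^{-1/2})$. Hence $\Prob(\dist(\hat\theta_n,\Theta^*)\ge\delta)=O(e^{-c\sqrt n})$ for some $c>0$. With \eqref{eq:basic}, this gives
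\[
\E\,\Ex(\hat\theta_n)\le\E\sup_{\|\theta-\theta'\|\le\delta}|D_n(\theta)-D_n(\theta')|+O(e^{-c\sqrt n}).
\]
Let $\mathcal F$ be the class of all $\varphi\circ u_\theta$, with $\varphi$ an $L$-Lipschitz function vanishing at $0$. Its uniform metric entropy at scale $x$ is at most
\[
\mathsf H(x)=C(1+LM/x)+d\log(1+CLr_0/x).
\]
When $\|\theta-\theta'\|\le\delta$, Lemma \ref{lem:stab} and \eqref{eq:split} show that $\varphi_{\theta,s}\circ u_\theta$ and $\varphi_{\theta',s}\circ u_{\theta'}$ are elements of $\mathcal F$ at uniform distance at most $\Lambda$. The same reasoning applies to $\psi$ and $v$. By \eqref{eq:rep}, symmetrization and (F1),
\[
\limsup_{n\to\infty}\sqrt n\,\E\,\Ex(\hat\theta_n)\le C\int_0^{\Lambda}\sqrt{\mathsf H(x)}\,dx .
\]
The function $\sqrt{\mathsf H}$ is integrable at $0$. Since $h$ is differentiable, $\Lambda\to0$ as $\delta\to0$. This proves (1).

(2) First let $\Theta^*=\{\theta^*\}$. Take any
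\[
\delta_*>\max\bigl\{\delta_n,\ (L\sqrt{d/n}/\lambda)^{1/(\kappa-1)}\bigr\},\qquad\eta_*=\lambda\delta_*^\kappa .
\]
Both $L\delta_*\sqrt{d/n}$ and $M\omega(\delta_*)/\sqrt n$ are at most $\eta_*$. Let $\eta=\lambda\delta^\kappa\ge\eta_*$. By Assumption \ref{a:growth}, the set $\{\Ex\le\eta\}$ lies within distance $\delta$ of $\theta^*$. By \eqref{eq:par}, \eqref{eq:sub} and $\kappa\ge2$,
\[
\Psi_n(\eta)\le3C_0\,\frac{\delta}{\delta_*}\,\eta_*=3C_0\Bigl(\frac\eta{\eta_*}\Bigr)^{1/\kappa}\eta_*\le3C_0\sqrt{\eta\,\eta_*}.
\]
So $\eta_n=9C_0^2\eta_*$ satisfies \eqref{eq:fix}. Apply Theorem \ref{thm:main}, and let $\delta_*$ decrease to the maximum above. In the stated special case, $\delta_n\le ML_1/(\lambda\sqrt n)$.

Now let $\Theta^*$ be finite. For $\theta^*\in\Theta^*$, consider the points of $\Theta$ for which $\theta^*$ is a nearest minimizer. Apply the argument above to this subset, with the estimator that equals $\hat\theta_n$ when $\hat\theta_n$ lies in it and equals $\theta^*$ otherwise. Summing over $\theta^*$ proves (2).

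(3) Let $\varrho_j=2^j/n$, for $j$ from $0$ up to the first index with $\varrho_j\ge2r_0$. Choose a $\varrho_j$-net of $\Theta^*$, inside $\Theta^*$, with at most $(1+2r_0n)^d$ points. For each $j$ and each net point $\theta_0$, apply Theorem \ref{thm:inc} to $S=\{\theta\in\Theta:\|\theta-\theta_0\|\le2\varrho_j\}$, with $x$ a large multiple of $d\log n$. Put $z=d\log n/n$. By \eqref{eq:par} and a union bound, with probability at least $1-1/n$, every one of these suprema is $\lesssim\varrho_j\sqrt z$.

On this event, take the least $j$ with $\varrho_j\ge\dist(\hat\theta_n,\Theta^*)$. Some point of the $j$th net is within $2\varrho_j$ of $\hat\theta_n$. By \eqref{eq:basic} and Assumption \ref{a:growth},
\[
\Ex(\hat\theta_n)\lesssim\bigl(\dist(\hat\theta_n,\Theta^*)+1/n\bigr)\sqrt z\lesssim\bigl(\Ex(\hat\theta_n)^{1/\kappa}+1/n\bigr)\sqrt z .
\]
Hence $\E\,\Ex(\hat\theta_n)\lesssim z^{\kappa/(2\kappa-2)}+\sqrt z/n+1/n$. The first term dominates, because its exponent lies in $(\frac12,1]$ and $1/n\lesssim\min\{1,z\}$.
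\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
In both parts, Assumptions \ref{a:reward}--\ref{a:class} hold after rescaling $\theta$. Every coupling of the score laws lifts to a coupling of $\mu_+$ and $\mu_-$. Hence
\[
\varepsilon=\min_\gamma f_\gamma,\qquad f_\gamma(\theta)=\sum_{z,z'}\gamma(z,z')\,h\bigl(u_\theta(z)-v_\theta(z')\bigr),
\]
where $\gamma$ runs over the finitely many vertices of the polytope of couplings of $\mu_+$ and $\mu_-$.

(1) By this formula, $\Ex$ is continuous and subanalytic on $\Theta$, and therefore so is $\dist(\cdot,\Theta^*)$. The {\L}ojasiewicz inequality \cite[Theorem 6.4]{bm} states that continuous subanalytic functions $f,g$ on a compact set, with $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|f|\ge c|g|^r$ for some $c,r>0$. Since $\Theta$ is bounded, we may increase $r$ to be at least $2$. So Assumption \ref{a:growth} holds, and Corollary \ref{cor:fast}(3) applies with an exponent greater than $\frac12$.

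(2) Here $v_\theta=v$ and $u_\theta=v+\langle\theta,\zeta\rangle$, where $\zeta=\phi(x,y_+)-\phi(x,y_-)$. After projecting $\Theta$ onto the span of the support of $\zeta$, we may assume that $\Sigma=\E\,\zeta\zeta^\top$ is positive definite. (If the span is trivial, then $\Ex=0$.) For every $\gamma$ we have $\nabla^2f_\gamma\succeq(\inf_{|t|<2M}h''(t))\,\Sigma\succ0$. So $f_\gamma$ has a unique minimizer $\theta_\gamma$ on $\Theta$, and $f_\gamma(\theta)\ge f_\gamma(\theta_\gamma)+c\|\theta-\theta_\gamma\|^2$ for some $c>0$.

The set $\Theta^*$ consists of those $\theta_\gamma$ with $f_\gamma(\theta_\gamma)=\min\varepsilon$, so it is finite. Each remaining $f_\gamma$ exceeds $\min\varepsilon$ by a positive constant on the bounded set $\Theta$. Thus Assumption \ref{a:growth} holds with $\kappa=2$, and Corollary \ref{cor:fast}(2) applies.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

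We use the following consequence of Birg\'e's form of Fano's inequality \cite[Corollary 2.18]{mas}. For $K\ge2$ laws $P_1,\dots,P_K$ and any test $\hat\imath$ with values in $\{1,\dots,K\}$,
\begin{equation}\label{eq:birge}
\max_{i,j}\mathrm{KL}(P_i\|P_j)\le\tfrac12\log K\quad\Longrightarrow\quad\max_iP_i(\hat\imath\ne i)\ge\frac1{2e+1}>\frac17 .
\end{equation}
We bound each Kullback--Leibler divergence by the corresponding $\chi^2$ divergence.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound is Corollary \ref{cor:fast}(2). We prove the lower bound in three steps.

\emph{Step 1: arbitrary scores come from policies.} Let $f_\theta:\mathcal X\to I$ be $1$-Lipschitz in $\theta$. Take $\mathcal Y=\{0,1\}$, $q=e^{-M}/2$, and
\[
\pref(1|x)=q,\qquad\pi_\theta(1|x)=qe^{f_\theta(x)}.
\]
The reward at $(x,1)$ is $f_\theta(x)$. At $(x,0)$ it is $\chi(f_\theta(x))$, where $\chi(f)=\log\frac{1-qe^f}{1-q}$ satisfies $\chi(0)=0$ and $|\chi'|\le1$ on $I$. So Assumptions \ref{a:reward} and \ref{a:class} hold. By placing $\mu_+$ and $\mu_-$ on disjoint sets of prompts, always with response $1$, we may prescribe $u_\theta$ and $v_\theta$ separately.

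\emph{Step 2: the dimension term.} This step is a standard packing argument. Choose $t_0\in(-M,M)$ at which $h'$ exists and is nonzero, and let $\varsigma$ be its sign. There are $\ell,a_0>0$ such that
\[
\varsigma\bigl(h(t_0+a)-h(t_0-a)\bigr)\ge\ell a\qquad(0<a\le a_0).
\]
By the Gilbert--Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\ge e^{d/8}$, hence $|\mathcal C|\ge2$, whose pairwise Hamming distances $d_H$ are at least $d/4$. Put
\[
\xi=\tfrac1{10}\sqrt{d/n},\qquad a=c\,\xi^{1/(\kappa-1)},
\]
with $c$ so small that $a\le\min\{a_0,M,r_0/2\}$ and $\xi\ell a/4\ge\lambda(4a)^\kappa$.

Let $\Theta=\{\theta_\tau=2a\tau/\sqrt d:\tau\in\mathcal C\}$. Distances between its points lie in $[2a,4a]$. Let $v_\theta\equiv-t_0$, with $\mu_-$ fixed. On $\{1,\dots,d\}\times\{\pm1\}$, set
\[
u_{\theta_\tau}(j,s)=as\tau_j,\qquad\mu_+^\tau(j,s)=\frac{1-\varsigma\xi s\tau_j}{2d}.
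\]
The scores are $1$-Lipschitz in $\theta$. Under $\mu_+^\tau$, for $\tau'\ne\tau$,
\[
\varepsilon(\theta_{\tau'})-\varepsilon(\theta_\tau)=\xi\,\frac{d_H(\tau,\tau')}{d}\,\varsigma\bigl(h(t_0+a)-h(t_0-a)\bigr)\ge\frac{\xi\ell a}{4}.
\]
So $\theta_\tau$ is the unique minimizer and Assumption \ref{a:growth} holds. The divergence between two sample laws is at most $4n\xi^2/(1-\xi^2)\le d/20\le\frac12\log|\mathcal C|$. By \eqref{eq:birge},
\[
\mathfrak M_{n,d}\ge\xi\ell a/28\gtrsim(d/n)^{\kappa/(2\kappa-2)} .
\]

\emph{Step 3: the coupling term.} By \eqref{eq:deltan} and the monotonicity of $\omega$,
\begin{equation}\label{eq:crit}
\lambda\delta_n^\kappa\le M\omega(\delta_n)/\sqrt n\le2LM .
\end{equation}
Now put
\[
\xi=\frac1{100\sqrt n},\qquad m=\frac{M\xi}2,\qquad a=c_1\delta_n .
\]
By \eqref{eq:crit} and $\kappa>1$, we can fix $c_1\in(0,1]$, independent of $n$ and $d$, such that $a\le\min\{r_0,M/(4\pi)\}$ and $c_0c_1/4800\ge(2c_1)^\kappa$. If $a<m$, then $\delta_n^\kappa\lesssim n^{-\kappa/2}\le(d/n)^{\kappa/(2\kappa-2)}$, and Step 2 already proves the theorem. So assume $a\ge m$.

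By \eqref{eq:int}, choose $|t_0|\le M$ with $\nu([t_0-a/2,t_0+a/2])\ge c_0\omega(a)/2$. Let $\Theta=\{-a,a\}$, placed on a coordinate axis of $\R^d$. Let $w(z)=\sin2\pi z$, and for $z\in[0,1]$ set
\[
u_\theta(z)=\frac{t_0}2+\frac M2\Bigl(z-\frac12\Bigr),\qquad v_\theta(z)=-\frac{t_0}2+\frac M2\Bigl(z-\frac12\Bigr)-\theta w(z).
\]
These scores take values in $I$, are nondecreasing in $z$, and are $1$-Lipschitz in $\theta$. Let $\mu_-$ be uniform on $[0,1]$. Let $\mu_+^{\pm}$ be the image of the uniform law under $z\mapsto z\pm\xi w(z)$, which is an increasing bijection of $[0,1]$. Both densities are within $7\xi$ of $1$. The divergence between the two sample laws is therefore at most $n(14\xi)^2/(1-7\xi)<\frac12\log2$.

Under $\mu_+^\pm$, the quantile functions of the two scores differ by $t_0+(\theta\pm m)w$. Hence
\[
\varepsilon(\theta)=g(\theta\pm m),\qquad g(x)=\int_0^1h\bigl(t_0+xw(z)\bigr)\,dz .
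\]
The function $g$ is even and convex. Since $w\ge\frac12$ on $[\frac1{12},\frac5{12}]$, its right derivative at any $x\ge a$ is
\[
\int_0^{1/2}w(z)\,\nu\bigl([t_0-xw(z),t_0+xw(z)]\bigr)\,dz\ge\frac16\,\nu([t_0-a/2,t_0+a/2])\ge\frac{c_0\,\omega(a)}{12}.
\]
By \eqref{eq:sub}, $\omega(a)\ge c_1\omega(\delta_n)/2$. Under $\mu_+^\pm$ we therefore have, using $0\le a-m\le a$ and \eqref{eq:crit},
\[
\varepsilon(\pm a)-\varepsilon(\mp a)=g(a+m)-g(a-m)\ge g(a+m)-g(a)\ge\frac{c_0\,m\,\omega(a)}{12}\ge\frac{c_0c_1}{4800}\,\lambda\delta_n^\kappa\ge\lambda(2a)^\kappa .
\]
So Assumption \ref{a:growth} holds under both laws, and their unique minimizers differ. By \eqref{eq:birge}, $\mathfrak M_{n,d}\gtrsim\delta_n^\kappa$. Together with Step 2, this proves the theorem.
\end{proof}

\end{document}
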